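# The Limit of Privacy in Optimal Frequency Regulation: One Bus Generically Identifies All Affine Supply Curves of a 2-Connected Lossless Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a welfare-maximizing frequency controller can hide from one participant. We consider a lossless grid with sinusoidal flows, known line parameters and separable quadratic costs and utilities, operated with line angles below $\pi/2$. One bus varies its own utility and records the steady-state flows on its own lines. If the grid is 2-connected with $n$ buses, then for almost all line parameters, costs and probes, $2n-3$ exact records determine the net supply curve of every other bus. This holds for every controller that attains the optimum, even a centralized or encrypted one. On a general grid the bus generically learns the aggregate curves of certain zones, and a controller tailored to that bus reveals nothing more, even during transients. Hiding a small difference $\rho$ in these aggregates generically costs welfare of order $\rho^2$, with an instance-dependent constant.

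## I. Introduction

Price-based frequency control asks competing firms to operate a grid together, and their cost functions are commercially sensitive. Stegink, De Persis and van der Schaft [1] give two port-Hamiltonian controllers that restore the frequency and maximize the social welfare. They point out a benefit for privacy: with separable costs, each area needs only its own cost and utility. A similar benefit is claimed for the broadcast controller of [2].

Later work protects the exchanged messages while keeping exact optimality, by encryption [3] or by modifying the primal-dual dynamics [4]. The closest negative results that we know give the adversary information from the whole system. The impossibility result for message perturbation in [5] lets it read all messages, and inverse optimization [6] uses market outcomes of its rivals. Leakage from aggregated data is studied in [7] for the linearized power flow.

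In this paper we ask how far the privacy of [1] can be improved by any controller. Our adversary is a single bus that reads no messages. It repeats the experiment of the case study in [1], a change in its own utility, and measures its own lines once the grid has settled. In the linearized model this yields at most two numbers per line, however often it is repeated.

The nonlinear model of [1] behaves very differently. Assume separable quadratic costs, known line parameters and line angles below $\pi/2$. Our first contribution is that, for almost all line parameters and costs, the bus identifies the net supply at every bus that shares a cycle with it. Parts of the grid attached through a single bus appear in aggregate. A 2-connected grid has no such parts, so every net supply curve is exposed. Our second contribution is a controller, designed for a given observer, that reveals exactly these aggregates.

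Nonlinearity is known to help identification in other settings [8], [9]. We use the complexified power flow equations, which go back to [10]. The reduction of generic uniqueness to a classification of linear symmetries has a parallel in rigidity theory [11]. To our knowledge, identification from one bus under an arbitrary optimal controller is new.

Section II describes the model and the observer. Section III proves the identification theorem and its extension to approximately optimal controllers. Section IV gives the matching controller, Section V treats a four-area example, and Section VI lists open questions.

## II. Preliminaries

### A. Power network model

The grid is a connected simple graph with $n$ buses, $m$ lines and incidence matrix $D$. As in [1], the lines are lossless, the voltages are constant, and

$$
\dot\delta=\omega,\qquad M\dot\omega=-A\omega-D\Gamma\sin\eta+u,\qquad \eta=D^T\delta. \tag{1}
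$$

Here $u=u_g-u_d$ is generation minus demand. The matrices $M$, $A$ and $\Gamma=\operatorname{diag}(\gamma_k)$ are positive and diagonal. An equilibrium has $\omega=0$ and $u=D\Gamma\sin\eta$. It is *secure* if $|\eta_k|<\pi/2$ for all $k$.

Fix a bus $o$ and measure angles relative to it. The map $\delta\mapsto(u_i)_{i\ne o}$ is the gradient of $-\sum_k\gamma_k\cos\eta_k$, whose Hessian is positive definite on the convex set of secure angles. It is therefore an analytic diffeomorphism from that set onto an open set. In the coordinates $(\cos\delta_i,\sin\delta_i)$, the secure set is a connected component of $\{\cos\eta_k>0\text{ for all }k\}$. Hence the secure flows are semialgebraic functions of the injections.

### B. Social welfare problem

Bus $i$ has cost $\frac12q_{gi}u_{gi}^2+c_iu_{gi}$ and utility $-\frac12q_{di}u_{di}^2+b_iu_{di}$, with $q_{gi},q_{di}>0$. At price $\lambda$ its net *supply curve* is

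$$
s_i(\lambda)=\kappa_i\lambda-r_i,\qquad \kappa_i=\frac1{q_{gi}}+\frac1{q_{di}},\qquad r_i=\frac{c_i}{q_{gi}}+\frac{b_i}{q_{di}} .
$$

This curve determines the cost of net export from bus $i$ up to a constant. Subject to $\mathbf 1^Tu=0$, the social welfare is maximized by

$$
u_i=s_i(\lambda),\qquad \lambda=\frac{\sum_i r_i}{\sum_i\kappa_i}. \tag{2}
$$

Expanding the quadratic costs around (2) shows that any balanced dispatch $u$ satisfies

$$
\text{welfare loss}\ \ge\ \sum_i\frac{(u_i-s_i(\lambda))^2}{2\kappa_i}. \tag{3}
$$

Equality holds if each bus splits $u_i$ optimally between generation and demand.

### C. The observer and its zones

The *observer* is bus $o$. It knows the graph and $\Gamma$, and it knows that the costs are quadratic. It does not know the *profile* $\theta=(\kappa_i,r_i)_{i\ne o}$. A *probe* is a choice of $r_o$, made by changing $b_o$.

**Assumption 1.** The profile is constant during the experiment. After each probe, the grid settles at a secure equilibrium satisfying (2).

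Nothing else is assumed about the controller. Let $J(\theta)$ be the open set of prices $\lambda$ for which the injections $s_i(\lambda)$, $i\ne o$, balanced at $o$, have a secure equilibrium. For $\lambda\in J(\theta)$, let $y_\theta(\lambda)$ be the vector of flows on the lines at $o$. These flows give $u_o=\kappa_o\lambda-r_o$, and hence $\lambda$. Each probe thus reveals one point of the graph of $y_\theta$.

The *core* consists of the lines that are incident to $o$ or lie on a cycle through $o$, together with their endpoints. It is the union of the blocks containing $o$, where a block is a bridge or a maximal 2-connected subgraph. Deleting the core lines splits the buses other than $o$ into connected components $\mathcal Z_1,\dots,\mathcal Z_z$, called *zones*. By maximality of the blocks, each zone contains exactly one core bus, its *root*. Define

$$
S_j(\lambda)=\sum_{i\in\mathcal Z_j}s_i(\lambda),
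$$

and let $[\theta]\in\mathbb R^{2z}$ list the coefficients of these curves. In a 2-connected grid every zone is a single bus, so $[\theta]=\theta$. In a tree the zones are the branches at $o$.

Summing the balance equations over each zone gives the power flow equations of the core, with injection $S_j(\lambda)$ at the root of $\mathcal Z_j$. Hence $y_\theta$ depends only on $[\theta]$. In the proofs we regard it as defined whenever the core equations have a secure solution.

### D. Mathematical tools

*Generic* means outside a proper algebraic subset. A generic condition on complex parameters holds for almost all real ones. We use the following standard facts.

- **(F1)** In a 2-connected graph, any two lines lie on a common cycle. The graph can be built from any one line by successively attaching paths between two distinct existing buses [15].
- **(F2)** Projections of constructible sets are constructible. A constructible subset of an irreducible variety with a Euclidean interior point contains a dense Zariski-open set. A morphism of complex affine varieties that is proper in the Euclidean topology is finite [16].
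- **(F3)** (Bertini) For a dominant morphism from an irreducible variety to $\mathbb C^N$, $N\ge2$, the preimage of a generic straight line is irreducible [17, Thm. 3.3.1].
- **(F4)** The complement of a proper analytic subset of a ball is connected, and bounded holomorphic functions on it extend to the ball. The complement in $\mathbb C^N$ of an analytic set of codimension at least two is simply connected, and all holomorphic functions on it extend to $\mathbb C^N$ [18].
- **(F5)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. They are null exactly when their interior is empty. Projection does not increase dimension, and it preserves dimension if its fibers are finite. A semialgebraic relation over an open set has a semialgebraic selection, which is analytic on a dense open subset [19].

## III. Identification of the supply curves

The main result says that the observer learns all of $[\theta]$.

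**Theorem 1.** Fix the graph and the bus $o$. For almost every $\Gamma$, almost every profile $\theta$ has the following properties.

1. If $\theta'$ is any profile with $y_{\theta'}=y_\theta$ on a nonempty open interval in $J(\theta)\cap J(\theta')$, then $[\theta']=[\theta]$.
2. If $z\ge2$, then for almost every list of $2z-1$ prices in $J(\theta)$, equality at these prices already implies $[\theta']=[\theta]$.

The competing profile $\theta'$ need not be generic or close to $\theta$, and the probes may lie in an arbitrarily short interval.

The proof continues the measured function analytically, which reveals one angle in every complex solution of the power flow equations. These angles determine the injections up to finitely many choices. Any remaining ambiguity would be an affine symmetry of the equations, and we rule such symmetries out.

### A. The complex power flow map

Until the end of Proposition 1, the graph is 2-connected, its buses are $o,1,\dots,N$ with $N\geq 2$, and bus $1$ is adjacent to $o$. Let $d_k\in\mathbb R^N$ be the columns of $D$ with row $o$ removed. No two of them are parallel. Set $\eta_k=d_k^T\delta$ and

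$$
P(\delta)=\sum_k\gamma_kd_k\sin\eta_k,\qquad L(\delta)=\frac{\partial P}{\partial\delta}=\sum_k\gamma_k\cos(\eta_k)\,d_kd_k^T .
$$

We view $P$ as a morphism from $\mathbb T=\mathbb C^N/2\pi\mathbb Z^N$ to $\mathbb C^N$, identifying $\mathbb T$ with $(\mathbb C\setminus\{0\})^N$ through $\zeta_i=e^{\mathrm i\delta_i}$. The first lemma is close to the generic root count in [12].

**Lemma 1.** For generic $\Gamma$, the map $P$ is finite. In particular it is surjective, and $|\operatorname{Im}\delta|\le K\log(2+|P(\delta)|)$ for some constant $K$.

*Proof.* Suppose $P$ is not proper. Then $P$ is bounded along a sequence on which $\mu=\max_ke^{|\operatorname{Im}\eta_k|}\to\infty$. Pass to a subsequence and reorient the lines so that $\operatorname{Im}\eta_k\le0$ and $x_k=\lim e^{\mathrm i\eta_k}/\mu$ exists for all $k$. The set $\mathcal S=\{k:x_k\ne0\}$ is nonempty.

Since $P/\mu\to0$, the vector $f_k=\gamma_kx_k$ satisfies $\sum_kf_kd_k=0$. It is thus a circulation with support $\mathcal S$, and the space of circulations on $\mathcal S$ has some dimension $q\ge1$.

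Let $\epsilon\in\{0,\pm1\}^m$ describe one of the $q$ fundamental cycles of $\mathcal S$. Then

$$
\prod_{k\in\mathcal S}(e^{\mathrm i\eta_k}/\mu)^{\epsilon_k}=\mu^{-\sum_k\epsilon_k}.
$$

The left side has a finite nonzero limit. Hence $\sum_k\epsilon_k=0$ and

$$
\prod_{k\in\mathcal S}\gamma_k^{\epsilon_k}=\prod_{k\in\mathcal S}f_k^{\epsilon_k}. \tag{4}
$$

The $q$ right sides of (4) are rational functions, homogeneous of degree zero, on a $q$-dimensional space. They therefore satisfy a nontrivial polynomial relation that depends only on $\mathcal S$ and the orientation. The left sides are algebraically independent, since each contains a variable absent from the others. So $\Gamma$ lies in one of finitely many proper algebraic subsets.

For all other $\Gamma$, the map $P$ is finite by (F2). Each $\zeta_i^{\pm1}$ then satisfies a monic equation whose coefficients are polynomials in $P$. This gives the bound. ∎

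**Lemma 2.** For generic $\Gamma$, the set $E\subset\mathbb T$ where $(P,\zeta_1)$ is not an immersion has codimension at least two.

*Proof.* Let $\tau(x)=\det\sum_kx_kd_kd_k^T$, and let $\tau_1(x)$ be the minor with row and column $1$ removed. At a point of $E$, the matrix $L$ has a nonzero kernel vector with first entry zero. Hence $\tau=\tau_1=0$ at $x_k=\gamma_k\cos\eta_k$.

By the matrix-tree theorem, $\tau$ is the sum of $\prod_k x_k$ over spanning trees. It is homogeneous and has degree one in each variable. A nontrivial factorization would split the lines into two classes such that all spanning trees have equally many lines in the first class. Exchanging two lines of different classes on a common cycle contradicts this, so $\tau$ is irreducible. As $\tau_1$ is nonzero and has lower degree, $\{\tau=\tau_1=0\}$ has codimension at least two.

Now consider the pairs $(\Gamma,\delta)$ with $\delta\in E$.

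- If no $\cos\eta_k$ vanishes, the possible $\Gamma$ have codimension at least two.
- If exactly one vanishes, $\delta$ lies in a hypersurface. The possible $\Gamma$ have codimension at least one, because the graph stays connected without that line.
- If two or more vanish, $\delta$ lies in a set of codimension two.

The set of pairs thus has codimension at least two, and so does its fiber over a generic $\Gamma$. ∎

Where $L$ is invertible, its symmetry shows that $g(\delta)=L(\delta)^{-1}e_1$ is the gradient of $\delta_1$ with respect to the injections. We set $g_o=0$.

**Lemma 3.** For generic $\Gamma$, there are $p\in\mathbb C^N$ and solutions $\delta^1,\dots,\delta^N$ of $P(\delta)=p$ such that all $L(\delta^j)$ are invertible and the vectors $g^j=g(\delta^j)$ are linearly independent.

*Proof.* The set of complex $\Gamma$ with this property is constructible, and it is open by the implicit function theorem. By (F2) it suffices to find one such $\Gamma$. We build the graph as in (F1), starting from the line $\{o,1\}$, for which the property is clear.

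Suppose the property holds for the current graph, and attach a path of $q$ lines between buses $v$ and $w$. If $q=1$, give the new line weight zero. Let $q\ge2$. Since the $g^j$ span the space, we may assume $g^1_v\ne g^1_w$.

*The path alone.* Its data are weights $\hat\gamma\in\mathbb C^q$, inner injections $\hat p\in\mathbb C^{q-1}$ and the total angle $\Delta=\eta_1+\dots+\eta_q$ modulo $2\pi$. For a solution of its inner balance equations, put $\varrho_k=1/(\hat\gamma_k\cos\eta_k)$. Call the solution *regular* if all $\varrho_k$ are finite and $\sum_k\varrho_k\ne0$. The Jacobian in the inner angles then has determinant $\sum_k\varrho_k/\prod_k\varrho_k\ne0$.

Call the data *good* if there are $q$ regular solutions with linearly independent vectors $\varrho$. Good data exist:

- For $q=2$, take $\hat\gamma=(1,1)$. The angle pairs $(0,\pi/3)$ and $(4\pi/3,-\pi)$ have the same sum and the same inner injection. They give $\varrho=(1,2)$ and $\varrho=(-2,-1)$.
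- For $q\ge3$, take $\hat\gamma_k=2^{-k}$, $\hat p=0$ and $\Delta=0$. Every $\eta\in\{0,\pi\}^q$ with an even number of entries $\pi$ is a regular solution, with $\varrho_k=\pm2^k$. The corresponding sign vectors span $\mathbb C^q$, since their span contains every $e_k+e_l$ with $k\ne l$.

The good data form an open constructible set in $(\hat\gamma,\hat p,e^{\mathrm i\Delta})$. By (F2) we can fix $(\hat\gamma,\hat p)$ so that all but finitely many values of $e^{\mathrm i\Delta}$ are good. Each $\delta^j_v-\delta^j_w$ is locally a nonconstant analytic function of $p$. After a small change of $p$, all these differences are good values of $\Delta$.

*Attaching the path.* Give the path weights $\varepsilon\hat\gamma$ and inner injections $\varepsilon\hat p$, and divide its inner equations by $\varepsilon$. At $\varepsilon=0$, each $\delta^j$ combined with a regular solution of the path solves the enlarged system. The Jacobian there is block triangular and invertible, so these solutions persist for small $\varepsilon\ne0$.

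The row scaling does not change the right side of $Lg=e_1$. Hence, as $\varepsilon\to0$, the vector $g$ of such a solution converges. Its limit equals $g^j$ on the old buses, and its drop across the $k$th new line is

$$
(g^j_v-g^j_w)\,\frac{\varrho_k}{\sum_l\varrho_l}.
$$

For $j=1$, the differences between the $q$ limit vectors vanish on the old buses and span a space of dimension $q-1$. They therefore span all vectors supported on the new buses. The restrictions $g^j$ span the old coordinates, so the limit vectors span the whole space. This remains true for small $\varepsilon\ne0$, and we select a basis. ∎

### B. Absence of symmetries

**Lemma 4.** Let $\Gamma$ have distinct positive entries and satisfy the conclusions of Lemmas 1 and 2. Let $T$ be an invertible affine map of $\mathbb C^N$. Suppose a biholomorphism $\Phi$ between nonempty open subsets of $\mathbb C^N$ satisfies

$$
P\circ\Phi=T\circ P,\qquad \zeta_1\circ\Phi=\zeta_1 . \tag{5}
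$$

Then $T=\pm I$.

*Proof.* We first extend $\Phi$ to $\mathbb C^N$. Let $\Sigma$ be the set of critical values of $P$, and define

$$
B=\{\delta\in\mathbb C^N:T(P(\delta))\in\Sigma\},\qquad B_2=\{\delta\in\mathbb C^N:T(P(\delta))\in P(E)\}.
$$

Since $P$ is finite, $B$ is a proper analytic subset, $B_2$ is analytic of codimension at least two, and $P$ is a covering over $\mathbb C^N\setminus\Sigma$.

Take $\delta^*\notin B_2$. The finitely many points of $P^{-1}(T(P(\delta^*)))$ lie outside $E$. They have small disjoint coordinate balls $W_j\subset\mathbb T$ on each of which $(P,\zeta_1)$ is injective. By properness, there is a ball $U$ around $\delta^*$ with $P^{-1}(T(P(U)))\subset\bigcup_jW_j$.

Consider any germ in $U$ of a $\mathbb T$-valued holomorphic solution of (5). It continues along every path in $U\setminus B$ by the covering property. The continuation satisfies (5) and stays in one $W_j$, where (5) determines its value uniquely. It is thus single-valued and bounded, and by (F4) it extends to $U$.

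It follows that $\Phi$ continues along every path in $\mathbb C^N\setminus B_2$. This set is simply connected, so $\Phi$ extends to it as a $\mathbb C^N$-valued map. By (F4) it extends to an entire map. Lemma 1 and (5) give

$$
|\operatorname{Im}\Phi(\delta)|\le K\log(2+|T(P(\delta))|)\le K'(1+|\delta|).
$$

By Liouville's theorem for harmonic functions, $\Phi(\delta)=F\delta+\phi$. The matrix $F$ is invertible because $\Phi$ is locally so.

Write $T(p)=T_0p+T(0)$. The first identity in (5) becomes

$$
\sum_k\gamma_kd_k\sin\!\big(d_k^TF\delta+d_k^T\phi\big)=T(0)+\sum_k\gamma_kT_0d_k\sin(d_k^T\delta).
$$

Exponentials with distinct frequency vectors are linearly independent. Therefore $T(0)=0$, and there is a permutation $\sigma$ of the lines with

$$
F^Td_{\sigma(k)}=\pm d_k,\qquad \gamma_kT_0d_k=\pm\gamma_{\sigma(k)}d_{\sigma(k)}.
$$

Here we used that matching sine terms both vanish at $\delta=0$, which forces $d_k^T\phi\in\pi\mathbb Z$.

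Every $d_k$ is thus an eigenvector of $F^TT_0$, with an eigenvalue of modulus $\gamma_{\sigma(k)}/\gamma_k$. The vectors $d_k$ of a cycle satisfy exactly one linear relation up to scale, and all its coefficients are nonzero. Their eigenvalues must therefore agree, and by (F1) all eigenvalues agree. The product of the ratios $\gamma_{\sigma(k)}/\gamma_k$ is one, so each ratio is one and $\sigma$ is the identity. Now $T_0d_k=\pm d_k$, and the same cycle argument gives $T_0=\pm I$. ∎

### C. Uniqueness

Let $h(p)$ be the angle $\delta_1$ in the secure solution of $P(\delta)=p$, when it exists. A *schedule* is a real affine map $\ell(t)=\alpha+\beta t$ with $\mathbf 1^T\alpha=0$ and $\mathbf 1^T\beta=1$. Thus $t$ is the total injection.

**Proposition 1.** Let $\Gamma$ have distinct positive entries and satisfy the conclusions of Lemmas 1–3. For almost every schedule $\ell$, no schedule $\ell'\ne\ell$ satisfies $h\circ\ell'=h\circ\ell$ on a nonempty open interval.

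*Proof.* *Step 1: a polynomial invariant.* Let $\chi(p,w)$ be the minimal polynomial of $\zeta_1$ over $\mathbb C(p)$. Since $P$ is finite, $\chi$ is monic in $w$ and its coefficient vector $R(p)$ is polynomial in $p$. The image of $(P,\zeta_1)$ is closed and has dimension $N$, so it equals the irreducible hypersurface $\{\chi=0\}$. Hence the roots of $\chi(p,\cdot)$ are exactly the values of $\zeta_1$ on $P^{-1}(p)$. They are simple for generic $p$.

Perturb the point $p$ of Lemma 3 so that the roots are simple. Locally, the functions $\zeta_1(\delta^j(p))$ are then analytic functions of $R(p)$. Their gradients are nonzero multiples of the $g^j$, so $dR$ has rank $N$ there.

The set where the rank is smaller is a proper algebraic subset. The closure of its image has dimension less than $N$, and hence does not contain $R(p)$ for generic $p$. Thus the whole fiber $R^{-1}(R(p))$ is discrete for generic $p$.

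*Step 2: the measurements determine $R\circ\ell$.* For almost every $\ell$, the curve $X=P^{-1}(\ell(\mathbb C))$ is irreducible by (F3), and $\chi(\ell(t),\cdot)$ has simple roots for all but finitely many $t$. Suppose $h\circ\ell'=h\circ\ell$ on an interval. The regular function

$$
\delta\mapsto\chi\big(\ell'(\mathbf 1^TP(\delta)),\zeta_1\big)
$$

vanishes at infinitely many points of $X$, and hence on all of $X$. So every root of $\chi(\ell(t),\cdot)$ is a root of $\chi(\ell'(t),\cdot)$. Both polynomials are monic of the same degree, which gives

$$
R\circ\ell'=R\circ\ell . \tag{6}
$$

*Step 3: ambiguity gives a symmetry.* Suppose the proposition fails. Apply (F5) to select $\ell'$ and the endpoints of the interval as functions of $\ell$. After shrinking, we obtain an open set of schedules, a fixed interval, and an analytic map $\ell\mapsto\ell'\ne\ell$ with $h\circ\ell'=h\circ\ell$ on that interval. By continuity, (6) holds throughout this open set.

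The map $(\ell,t)\mapsto(p,\beta)=(\ell(t),\beta)$ is a diffeomorphism. On a small product of balls we can therefore define $T(p,\beta)=\ell'(t)$, and (6) reads $R(T(p,\beta))=R(p)$. By Step 1, $T$ is independent of $\beta$ for generic $p$, and by continuity for all $p$.

Moreover, $T(p+s\beta)=\ell'(t+s)$ is affine in $s$. The Hessian of each component of $T$ thus vanishes as a quadratic form on an open cone of directions, so $T$ is affine. It is invertible because $R\circ T=R$ and $dR$ has generic rank $N$.

Using the secure inverse of $P$, put $\Phi=P^{-1}\circ T\circ P$. This is a real-analytic local diffeomorphism. Since $h\circ T=h$, its complexification satisfies (5), and Lemma 4 gives $T=\pm I$. The identity $\mathbf 1^TT(p)=\mathbf 1^Tp$ excludes the minus sign. Hence $\ell'=\ell$, a contradiction. ∎

*Proof of Theorem 1.* Choose $\Gamma$ so that Proposition 1 applies to every 2-connected block containing $o$. This excludes a null set.

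Take any block containing $o$. Its other buses are roots, with aggregate injections $S_j(\lambda)$. Their sum $t(\lambda)$ is the flow entering $o$ through this block, so it is the same increasing affine function for $\theta$ and $\theta'$. If the block is a bridge, this identifies its one zone curve.

Otherwise, use $t$ in place of $\lambda$ as the parameter. This gives schedules $\ell$ and $\ell'$. The flow on the line $\{o,1\}$ determines its secure angle, so $h\circ\ell=h\circ\ell'$ on an interval. The map $\theta\mapsto\ell$ is a submersion, so preimages of null sets are null. For almost every $\theta$, Proposition 1 gives $\ell'=\ell$, and the zone curves of the block agree. This proves part 1. Only security of the core was used.

For part 2 we use a dimension count in the manner of [13]. Fix $\theta$ as in part 1. Equality at two distinct prices determines $\sum_jS_j$, which leaves a family of competitors $[\theta']\ne[\theta]$ of dimension $2z-2$. For each competitor, the prices at which the responses agree form a semialgebraic set without interior, hence a finite set. The set of tuples $([\theta'],\lambda_1,\dots,\lambda_{2z-1})$ with agreement at every $\lambda_j$ therefore has dimension at most $2z-2$. Its projection to $\mathbb R^{2z-1}$ is null. ∎

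### D. Approximately optimal controllers

A controller may give up some welfare to hide information. We now relax the exact optimality in Assumption 1 and bound what this can achieve.

**Theorem 2.** Let $z\ge2$, fix $\kappa_o$, and let $\Gamma$ be as in Theorem 1. The following holds for almost every $\theta$ and almost every list of $2z-1$ probes with secure optima. Let $\mathcal K\ni\theta$ be a compact set of profiles whose optima for these probes are secure. There are $K,\varepsilon_0>0$, independent of the controller, with this property.

Suppose that, for both $\theta$ and some $\theta'\in\mathcal K$, each probe leads to a secure equilibrium with welfare loss at most $\varepsilon\le\varepsilon_0$. If the flows at $o$ in the two cases differ by at most $\nu$, then

$$
\big|[\theta']-[\theta]\big|\le K(\sqrt\varepsilon+\nu). \tag{7}
$$

*Proof.* Let $Y([\theta'])$ list the flows at $o$ in the exact optima. This map is analytic, and its value determines the prices. By Theorem 1 and Fubini's theorem, for almost every list of probes and almost every $\theta$, no profile with different zone curves gives the value $Y([\theta])$.

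The rank of $dY$ is locally constant outside a null set. Where it is locally constant and below $2z$, the constant rank theorem gives fibers of positive dimension. Hence $dY$ is injective at $[\theta]$ for almost all choices. Using this near $[\theta]$, and compactness elsewhere, we obtain

$$
\big|[\theta']-[\theta]\big|\le K_1\big|Y([\theta'])-Y([\theta])\big|\qquad(\theta'\in\mathcal K).
$$

By (3), each dispatch is within $K_2\sqrt\varepsilon$ of the corresponding optimum. The secure flows are Lipschitz near the compact set of optimal injections. For small $\varepsilon_0$, the actual flows are therefore within $K_3\sqrt\varepsilon$ of $Y$. The triangle inequality gives (7). ∎

Thus making zone data at a small distance $\rho$ look identical costs welfare at least $\rho^2/K^2$ at some probe, for one of the two profiles. The exponent is sharp. Dispatching $\theta'$ as if it were $\theta$ gives identical flows and, by (3), loses $O(|\theta'-\theta|^2)$.

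## IV. A zone-aggregating controller

We now show that nothing beyond $[\theta]$ has to be revealed to bus $o$. We run the internal-model controller of [1], [14] on the core, and let each root cancel the physical effect of its zone.

For a root $i$, let $\hat\kappa_i$ and $\hat r_i$ be the sums over its zone, and let $f_i$ be the measured flow leaving $i$ on lines outside the core. For bus $o$, use its own coefficients and $f_o=0$. Let $L_c$ be the Laplacian of any connected communication graph on the core buses, and let $\hat K=\operatorname{diag}(\hat\kappa_i)$. With one price $\lambda_i$ for each core bus, the controller is

$$
\begin{aligned}
\dot\lambda&=-L_c\lambda-\hat K\omega_{\rm core},\\
u_i&=\hat\kappa_i\lambda_i-\hat r_i+f_i&&\text{for a core bus } i,\\
u_j&=\kappa_j\lambda_i-r_j&&\text{for any other bus } j \text{ in the zone of root } i.
\end{aligned} \tag{8}
$$

Each bus splits its injection optimally between generation and demand.

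### A. Stability and privacy

**Theorem 3.** For all positive diagonal $M,A,\Gamma$, every secure optimum is a locally exponentially stable equilibrium of (1), (8), modulo a common rotation of the angles. Given the initial state of the core and the signal $r_o(\cdot)$, all core angles, frequencies and prices depend on $\theta$ only through $[\theta]$. The optimal steady state of the core also depends on $\theta$ only through $[\theta]$.

*Proof.* The term $f_i$ cancels the flows outside the core in the swing equation of root $i$. The core therefore obeys a closed system of equations in which $\theta$ appears only through $[\theta]$. Together with Section II-C, this proves the last two statements.

At the optimum, $-f_i$ is the total injection of the other buses in the zone. Hence (8) gives $u_i=s_i(\lambda)$ at the common optimal price, and the optimum is an equilibrium.

Measure core angles relative to $o$ and all other angles relative to their root. The linearization is then block triangular. For the core block, let $x$ and $\tilde\lambda$ be the angle and price deviations, with $x_o=0$. Let $\bar L$ be the core Laplacian with weights $\gamma_k\cos\bar\eta_k>0$. With all quantities restricted to the core, the function

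$$
V=\tfrac12\omega^TM\omega+\tfrac12x^T\bar Lx+\tfrac12|\tilde\lambda|^2
$$

is positive definite and satisfies $\dot V=-\omega^TA\omega-\tilde\lambda^TL_c\tilde\lambda$. On an invariant set where $\dot V=0$, we have $\omega=0$, $\tilde\lambda=a\mathbf 1$ and $\bar Lx=a\hat K\mathbf 1$. Summing the last equation gives $a=0$, and then $x=0$. By LaSalle's principle the core block is Hurwitz.

Each remaining diagonal block has the form $M\ddot x+A\dot x+L_gx=0$, where $L_g$ is a grounded Laplacian of a zone. All three matrices are positive definite, so these blocks are Hurwitz too. ∎

### Comparison of both results

For almost all parameters, Theorems 1 and 3 show that the least information an optimal controller can reveal to a given bus is exactly $[\theta]$. The physical graph fixes this information. Neither the choice of communication graph nor encryption can reduce it.

**Remark 1.** The number of probes is nearly optimal. On a ring, the sum of the two measured inflows is affine in $\lambda$, so $q$ fixed prices give at most $q+2$ independent numbers. At least $2n-4$ prices are therefore needed to determine $2n-2$ generic parameters. Theorem 1 uses $2n-3$.

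**Remark 2.** Some prior knowledge of the form of the costs is necessary. Suppose a core bus other than $o$ is not adjacent to $o$. Add to its angle a smooth, compactly supported, $C^1$-small function of $\lambda$. The new injections are still increasing in $\lambda$, so they come from strictly convex costs, while the flows at $o$ are unchanged.

## V. Numerical example

Consider the ring $4\to1\to2\to3\to4$ with observer $4$. As in the case study of [1], take $\Gamma=I$, $q_{gi}=i$, $q_{di}=1$ and $c=0$. Then $(\kappa_1,\kappa_2,\kappa_3)=(2,\frac32,\frac43)$. The proof of Theorem 1 excludes equal line parameters, but this case can be worked out directly.

Take $b_i=\kappa_i$ for $i\le3$, so that $s_i=\kappa_ix$ with $x=\lambda-1$. Suppose the observer knows this form but not the slopes. The flows around the ring satisfy

$$
F_{k+1}=F_k+\kappa_kx\quad(k=1,2,3),\qquad \sum_{k=1}^4\arcsin F_k=0 .
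$$

Hence $F_k=a_kx+\varphi x^3+O(x^5)$, with $\sum_ka_k=0$ and $\sum_ka_k^3=-24\varphi$. From $F_1$ and $F_4$ the observer obtains

$$
a_1=-\tfrac{31}{12},\qquad a_4=\tfrac{27}{12},\qquad \varphi=\tfrac{95}{432}.
$$

The linear terms give only $a_2+a_3=\frac13$. The cubic term adds $a_2^3+a_3^3=\frac{247}{432}$, so $a_2a_3=-\frac{77}{144}$. Since $\kappa_2>0$, it follows that $a_2=-\frac7{12}$ and $a_3=\frac{11}{12}$. The differences $a_{k+1}-a_k$ are $2,\frac32,\frac43$, which recovers all three slopes.

This ring also shows that some profiles must be excluded for every $\Gamma$. Take $F=(-\gamma_1a,-\gamma_2b,\gamma_3b,\gamma_4a)\,x$ with $0<b\ll a$. The slopes are positive and the angles cancel in pairs. The observer's flows do not depend on $b$.

## VI. Conclusions and future research

For lossless grids with separable quadratic costs and secure equilibria, we determined what an optimal frequency controller must reveal to a given bus that knows the line parameters. For almost all parameters it must reveal the aggregate supply curve of every zone, and it need reveal nothing else. In a 2-connected grid this exposes every net supply curve, even when no cost information is ever communicated.

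### Future research

We have no bound on the constant in (7) in terms of the grid. The additional information lies in the nonlinear terms of the flows, so we expect this constant to be large for big or lightly loaded grids. Its growth would determine when the leak matters in practice. The controller (8) is designed for one observer, and it remains open how much a single controller can hide from all buses at once. Line losses and unknown line parameters are further natural extensions.
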